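# Approaching the Gaussian channel capacity with finitely many phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complex Gaussian channel under an average power constraint when the input phase may take only $K$ values. The phases, their probabilities and the amplitude distribution attached to each phase are otherwise free. Let $\cosh w=1+1/\mathrm{snr}$. We prove that the smallest gap to capacity is asymptotic to $\sqrt{(\pi/2)K\tanh w}\;e^{-wK}$ nats as $K\to\infty$. This holds at fixed SNR, and more generally when the SNR is bounded away from zero and is $o(K^2/\ln^2K)$. Discretising only the phase in the Box–Muller transform attains this asymptotic gap, constant included, without knowledge of the noise level. At fixed SNR, every sequence of inputs that attains it has asymptotically equally spaced phases. We also deduce the convergence speed, at fixed SNR, of Méric's amplitude and phase-shift keying (APSK) constellations.

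## I. Introduction

The channel in this letter is $Y=X+N$, where $X$ is complex, $\mathbb E|X|^2\le P$ and $N\sim\mathcal{CN}(0,N_0)$. With $\mathrm{snr}=P/N_0$, its capacity is
$$C=\ln(1+\mathrm{snr})\ \text{nats}.$$
The optimal input has a Rayleigh amplitude and an independent uniform phase. A peak power constraint makes the optimal amplitude discrete, but the phase stays continuous [1].

Méric [2] discretised both variables of the Box–Muller transform [3] and obtained equiprobable APSK constellations with $n$ rings and $n$ phases. He proved that they approach $C$ and left their convergence speed open. He also observed that, for small $n$, taking $n/2$ rings and $2n$ phases does better. In both designs all the rings share the same phases, so the signal lies on finitely many rays. We ask what this restriction costs by itself, and whether Box–Muller is the best way to use $K$ rays. A competitor could space the rays unevenly, favour some of them, put a different amplitude distribution on each, and tune all of this to the SNR.

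The closest earlier work is by Huleihel *et al.* [4]. They discretised the phase of the optimal peak-limited input and gave a sufficient number of points for a prescribed loss. Goebel *et al.* [5] evaluated the amplitude and phase contributions to the rate of star-shaped constellations, and Shao *et al.* [6] built APSK constellations with a bounded gap to capacity. For real inputs with a given number of points, Wu and Verdú [7] obtained an exponentially small gap, and Ma, Wu and Yang [8] found the order of the best exponent. These converses count points, so they do not cover inputs with finitely many phases and continuous amplitudes. We know of no earlier sharp result for such inputs.

Our main contribution (Section II) is the asymptotic value of the smallest gap with $K$ phases, for SNRs bounded away from zero and $o(K^2/\ln^2K)$. In this range, all the freedom listed above improves on Box–Muller by a factor of only $1+o(1)$. The proof expands the output density in a basis that separates amplitude from phase, and then applies an energy inequality on the circle. Hermite expansions were used for capacity gaps in [7]. The energy inequality follows the linear programming method of Yudin [9] and of Cohn and Kumar [10], and the use of Fejér's kernel for power sums [11].

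## II. Box–Muller phases are asymptotically optimal

A *$K$-phase input* is a random variable $X=Re^{i\Theta}$ with $R\ge0$ and $\mathbb ER^2\le P$, such that $\Theta$ takes at most $K$ values. The joint law of $(R,\Theta)$ is otherwise arbitrary. Write $\Delta(X)=C-I(X;Y)$, and let $\Delta_K$ be the infimum of $\Delta(X)$ over all $K$-phase inputs. Our candidate is
$$X_K=\sqrt{-P\ln U}\;e^{2\pi iV_K},$$
where $U$ is uniform on $(0,1)$ and $V_K$ is independent and uniform on $\{(k+\frac12)/K:0\le k<K\}$.

Define $w>0$ by $\cosh w=1+1/\mathrm{snr}$, and put
$$\rho=\frac1{\cosh w}=\frac{\mathrm{snr}}{1+\mathrm{snr}},\qquad s=\tanh w,\qquad \Lambda_K=\sqrt{\frac{\pi sK}{2}}\;e^{-wK}.$$
Then $\rho^2+s^2=1$ and $1\le(1+\mathrm{snr})s^2\le2$.

After rescaling, $P=1$ and $Y=\sqrt\rho\,X+\sqrt{1-\rho}\,Z$, where $Z$ has law $\gamma=\mathcal{CN}(0,1)$. The density of $Y$ with respect to $\gamma$ is $f(y)=\mathbb E\,\ell(X,y)$, where
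$$\ell(x,y)=\frac1{1-\rho}\exp\Big(-\mathrm{snr}\,(|x|^2+|y|^2)+\frac{2\sqrt\rho}{1-\rho}\operatorname{Re}x\bar y\Big).$$
Set $D=\int f\ln f\,d\gamma$. Computing the entropy of $Y$ gives
$$\Delta(X)=D+\rho\,(1-\mathbb E|X|^2)\ge D.\tag{1}$$

For integers $m\ge0$ and $n$, let
$$\omega_m(r)=\frac{(r/s)^me^{-(\rho r/s)^2}}{s^2\,\Gamma(\frac m2+1)},\qquad c_{m,n}=\mathbb E\big[\omega_m(R)e^{in\Theta}\big].$$
A Rayleigh amplitude of unit power gives $\mathbb E\,\omega_m(R)=1$. For real $|n|\le m$, let
$$\alpha_{m,n}=\frac{s^2\rho^m\,\Gamma(\frac m2+1)^2}{\Gamma(\frac{m+n}2+1)\,\Gamma(\frac{m-n}2+1)}.$$
Call an integer pair $(m,n)$ *admissible* if $|n|\le m$ and $m-n$ is even. Summing over admissible pairs with $m\le T$, define
$$Q_T=\sum\alpha_{m,n}\,|c_{m,n}-\delta_{n,0}|^2 .$$

Three lemmas prepare the theorem. The first relates $Q_T$ to the gap.

**Lemma 1.** *If $f\in L^2(\gamma)$, then $Q_\infty=\int(f-1)^2d\gamma$. For every input and every finite $T$,*
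$$Q_T\le2D\,e^{2B\sqrt{2D}},\qquad B=(1+\mathrm{snr})\,\rho^{-T/2}.$$

*Proof.* The complex Hermite polynomials [12], defined by
$$e^{z\bar\zeta+\bar z\zeta-|z|^2}=\sum_{a,b\ge0}\frac{z^a\bar z^b}{\sqrt{a!\,b!}}\,\overline{H_{a,b}(\zeta)},$$
form an orthonormal basis of $L^2(\gamma)$, and $\overline{H_{a,b}}=H_{b,a}$. Mehler's formula on the diagonal reads
$$\sum\rho^{a+b}|H_{a,b}(\zeta)|^2=s^{-2}e^{2\rho|\zeta|^2/(1+\rho)}.$$
Let $\kappa=1+2\,\mathrm{snr}=(1+\rho)/(1-\rho)$. The functions
$$g_{a,b}(y)=\sqrt\kappa\,e^{-\mathrm{snr}|y|^2}H_{a,b}(\sqrt\kappa\,y)$$
form another orthonormal basis, and
$$\sum\rho^{a+b}|g_{a,b}(y)|^2=(1+\mathrm{snr})^2.\tag{2}$$

Take $x=re^{i\theta}$, $z=\sqrt\rho\,x/s$ and $\zeta=\sqrt\kappa\,y$ in the generating function. With $m=a+b$ and $n=a-b$, we obtain
$$\ell(x,y)=\sum_{a,b}\sqrt{\alpha_{m,n}}\;\omega_m(r)e^{in\theta}\;\overline{g_{a,b}(y)}.$$
This is a polar form of the monomial expansion of a Gaussian kernel [13]. The Gaussian input has $f=1$ and $c_{m,n}=\delta_{n,0}$. Hence, for any input,
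$$\int(f-1)g_{a,b}\,d\gamma=\sqrt{\alpha_{m,n}}\,(c_{m,n}-\delta_{n,0}),$$
and Parseval's identity proves the first claim.

For the second claim, assume $D>0$. There is a real function $g$ of unit norm in the span of $\{g_{a,b}:a+b\le T\}$ with $\int(f-1)g\,d\gamma=\sqrt{Q_T}$. By (2), $|g|\le B$. For $t>0$, Young's inequality $tfg\le f\ln f-f+e^{tg}$ yields
$$t\sqrt{Q_T}\le D+\int(e^{tg}-1-tg)\,d\gamma\le D+\tfrac12t^2e^{tB}.$$
Choose $t=\sqrt{2D}$. ∎

The second lemma evaluates the total weight $A_n=\sum_{j\ge0}\alpha_{n+2j,n}$ of the $n$-th angular harmonic.

**Lemma 2.** *For $n\ge1$, we have $A_n\le\sqrt{\pi(1+sn)/2}\;e^{-wn}$. If $sK\to\infty$ and $\eta=(sK)^{-1/4}$, then the terms $\alpha_{m,K}$ of $A_K$ with $|sm/K-1|\le\eta/2$ sum to $(1+o(1))\Lambda_K$.*

*Proof.* The classical identity
$$\sum_{j\ge0}\binom{n+2j}{j}\Big(\frac\rho2\Big)^{n+2j}=\frac1s\Big(\frac{1-s}{\rho}\Big)^n=\frac{e^{-wn}}s$$
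shows that $p_n(m)=se^{wn}\binom mj(\rho/2)^m$ is a probability distribution on the integers $m=n+2j$. Applying $\rho\,d/d\rho$ once and twice to the logarithm of the identity gives its mean and variance,
$$\frac ns+\frac{\rho^2}{s^2}\qquad\text{and}\qquad\frac{n\rho^2}{s^3}+\frac{2\rho^2}{s^4}.$$
By the duplication formula,
$$\alpha_{m,n}=s\sqrt\pi\,e^{-wn}\,p_n(m)\,\frac{\Gamma(\frac m2+1)}{\Gamma(\frac{m+1}2)}.$$
The last ratio lies between $\sqrt{m/2}$ and $\sqrt{(m+1)/2}$, by log-convexity of $\Gamma$. Jensen's inequality gives the first claim, and Chebyshev's inequality gives the second. ∎

The third lemma is where the number of phases enters the converse.

**Lemma 3.** *Let $\theta_1,\dots,\theta_K$ be angles, let $\mu_1,\dots,\mu_K\ge0$, and put $c_n=\sum_j\mu_je^{in\theta_j}$. For $v>0$, define*
$$b_n=e^{-v|n-K|}+2(K-n)_+\sinh v,$$
$$F(\theta)=\frac{1-\cos K\theta}{1-\cos\theta},\qquad \Phi(\theta)=2\sinh v\;\frac{\cosh v-1}{\cosh v-\cos\theta}\,F(\theta).$$
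*Then*
$$\sum_{n\ge1}b_n|c_n|^2\ge(1-e^{-vK})\,c_0^2+E,$$
*where*
$$E=\sinh v\sum_j(K\mu_j-c_0)^2+\frac12\sum_{j\ne l}\mu_j\mu_l\,\Phi(\theta_j-\theta_l)\ge0.$$

*Proof.* We have $F(\theta)=\sum_n(K-|n|)_+e^{in\theta}$ and
$$\Phi(\theta)=2\sinh v\,F(\theta)-2(1-\cos K\theta)\sum_ne^{-v|n|}e^{in\theta}.$$
The Fourier coefficients of $\Phi$ are therefore
$$\hat\Phi_n=2(K-|n|)_+\sinh v-2e^{-v|n|}+e^{-v|n-K|}+e^{-v|n+K|}.$$
In particular, $\hat\Phi_n\le b_n$ for $n\ge1$, and $\hat\Phi_0=2K\sinh v-2(1-e^{-vK})$. Moreover,
$$\sum_{j,l}\mu_j\mu_l\,\Phi(\theta_j-\theta_l)=\hat\Phi_0c_0^2+2\sum_{n\ge1}\hat\Phi_n|c_n|^2.$$
Since $\Phi(0)=2K^2\sinh v$, the diagonal terms on the left sum to
$$2\sinh v\Big[Kc_0^2+\sum_j(K\mu_j-c_0)^2\Big].$$
Rearranging proves the claim. ∎

We can now state our main result.

**Theorem.** *Let $K\to\infty$, with $\mathrm{snr}$ allowed to depend on $K$.*

*(a) If $K^2/(1+\mathrm{snr})\to\infty$, then $\Delta(X_K)\le(1+o(1))\Lambda_K$.*

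*(b) If $\mathrm{snr}$ is bounded away from zero and $\mathrm{snr}=o(K^2/\ln^2K)$, then*
$$\Delta_K\sim\Delta(X_K)\sim\sqrt{\frac{\pi K\tanh w}{2}}\;e^{-wK}.$$

*(c) Fix $\mathrm{snr}$, and consider $K$-phase inputs with $\Delta(X)\sim\Lambda_K$. For large $K$ they use exactly $K$ phases, any two of which are at least $(1-o(1))2\pi/K$ apart. All but $o(K)$ of these phases lie within $o(1/K)$ of the vertices of some regular $K$-gon.*

*Proof.* We first evaluate $X_K$. We then bound $D$ from below for an arbitrary $K$-phase input, in four steps.

<u>Achievability.</u> The hypothesis of (a) means that $sK\to\infty$, and hence $wK\to\infty$. For fixed $y$, the measure $\ell(x,y)\,d\gamma(x)$ is $\mathcal{CN}(\sqrt\rho\,y,1-\rho)$. Its phase has density
$$p_y(\theta)=\frac1\pi\int_0^\infty r\exp\big(-r^2+2r\sqrt{\mathrm{snr}}\,|y|\cos(\theta-\arg y)-\mathrm{snr}|y|^2\big)\,dr.$$
For the input $X_K$, we have $f(y)=\frac{2\pi}K\sum_kp_y\big(2\pi(k+\frac12)/K\big)$.

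The function $p_y$ is entire, and the formula above gives, for $\tau>0$,
$$\int_0^{2\pi}|p_y(\theta\pm i\tau)|\,d\theta\le e^{\mathrm{snr}|y|^2\sinh^2\tau}.$$
Shifting the contour bounds $|\int p_ye^{-in\theta}d\theta|$ by $e^{-|n|\tau}$ times this quantity. Only the nonzero multiples of $K$ contribute to $h=f-1$, so
$$|h(y)|\le\frac{2\,e^{\mathrm{snr}|y|^2\sinh^2\tau}}{e^{K\tau}-1}.$$
Take $\tau=w/3$. Since $\mathrm{snr}\sinh^2(w/2)=1/2$, convexity of $\sinh$ gives $4\,\mathrm{snr}\sinh^2\tau\le8/9$. Thus
$$\int h^4d\gamma\le144\,(e^{wK/3}-1)^{-4}=o(\Lambda_K).$$

For $X_K$ we have $c_{m,0}=1$, and $|c_{m,n}|$ equals $1$ if $K$ divides $n$ and $0$ otherwise. Lemmas 1 and 2, followed by the Cauchy–Schwarz inequality, give
$$\int h^2d\gamma=2\sum_{l\ge1}A_{lK}\le(2+o(1))\Lambda_K,\qquad\int|h|^3d\gamma=o(\Lambda_K).\tag{3}$$
Finally, $f\ln f-h\le(h^2+|h|^3)/2$ and $\mathbb E|X_K|^2=1$. Part (a) follows from (1).

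<u>Converse, step 1: passing to moments.</u> Assume the hypotheses of (b). Then $w$ is bounded, $s$ is bounded away from $1$, $s\le w=O(s)$, and $sK/\ln K\to\infty$. For large $K$ we have $1/s\le K$ and $1+\mathrm{snr}\le2K^2$. All estimates below are uniform in the input and in the indices $m,n$.

Let $X$ be a $K$-phase input. We want to show that $D\ge(1-o(1))\Lambda_K$, so we may assume $D\le2\Lambda_K$. With $\eta$ as in Lemma 2, set
$$\mathcal M=\{m\text{ even}:|sm/K-1|\le\eta\},\qquad T=(1+\eta)K/s+8.$$
The ratio $\ln\cosh w/(w\tanh w)$ is less than $1$ and tends to $1/2$ as $w\to0$. It is therefore at most some $\sigma<1$ in our range, and
$$\rho^{-T}\Lambda_K\le\sqrt{\pi K/2}\;e^{-(1-\sigma-o(1))wK}.$$
The right side tends to zero faster than any power of $1/K$. Hence $B^2D\to0$ in Lemma 1, and
$$Q_T\le(2+o(1))D=O(\Lambda_K).\tag{4}$$
Since $\alpha_{m,0}=s^2\rho^m$, it also follows that, for large $K$,
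$$|c_{m,0}-1|\le K^{-10}\quad\text{for all even }m\le T.\tag{5}$$

<u>Converse, step 2: changing parity.</u> We will apply Lemma 3 to $(c_{m,n})_n$ for each $m\in\mathcal M$. The sum $Q_T$ contains these coefficients only for even $n$, so we must recover the others from neighbouring values of $m$.

Fix $m\in\mathcal M$, and put $\nu=m/2+1$ and $\xi=R/(s\sqrt\nu)$. For $0\le k\le8$,
$$\omega_m(R)\,\xi^k=t_k\,\omega_{m+k}(R),\qquad t_k=\frac{\Gamma(\nu+k/2)}{\Gamma(\nu)\,\nu^{k/2}}=1+O(1/m).$$
Expanding the fourth power and using (5) and $m=O(K^2)$, we find
$$\mathbb E\big[\omega_m(R)(1-\xi^2)^4\big]=3\nu^{-2}+6\nu^{-3}+O(K^{-10})=O(m^{-2}).$$
By Hölder's inequality, $\mathbb E[\omega_m(R)|1-\xi^2|^k]=O(m^{-k/2})$ for $k=1,3$. Now $|1-\xi|\le|1-\xi^2|$, and
$$\Big|1-\frac{15\xi-10\xi^3+3\xi^5}8\Big|=|1-\xi|^3\,\frac{8+9\xi+3\xi^2}8\le|1-\xi^2|^3.$$
For every $n$, we therefore have
$$c_{m,n}=t_1c_{m+1,n}+O(m^{-1/2}),\tag{6}$$
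$$c_{m,n}=\tfrac18\big(15t_1c_{m+1,n}-10t_3c_{m+3,n}+3t_5c_{m+5,n}\big)+O(m^{-3/2}).\tag{7}$$

<u>Converse, step 3: comparing weights.</u> Let $J=\lceil4\ln K/w\rceil$, which is $o(K)$. For large $K$, every $m\in\mathcal M$ exceeds $K+J$. Put
$$a_m=\alpha_{m,K},\qquad a=\sum_{m\in\mathcal M}a_m.$$
For real $m\sim K/s$ and $n\sim K$, the estimate $\Gamma'(x+1)/\Gamma(x+1)=\ln x+O(1/x)$ gives
$$\partial_m\ln\alpha_{m,n}=\ln\rho-\tfrac12\ln(1-n^2/m^2)+O(1/m)=o(1),$$
$$\partial_n\ln\alpha_{m,n}=-\operatorname{artanh}(n/m)+O(1/m)=-(1+o(1))w.$$
The first line shows that $\alpha_{m+k,K}\sim a_m$ for $m\in\mathcal M$ and $0\le k\le5$. By Lemma 2, for either parity of $K$,
$$a\ge(1-o(1))\Lambda_K.\tag{8}$$
The second line provides $\varepsilon=\varepsilon_K\to0$ such that, for $0\le j\le J$,
$$\frac{\alpha_{m+k,K+j}}{\alpha_{m+k,K}}\ge e^{-vj},\qquad\frac{\alpha_{m+k,K-j}}{\alpha_{m+k,K}}\ge e^{uj},$$
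where $v=(1+\varepsilon)w$ and $u=(1-\varepsilon)w$.

Define $b_n$ as in Lemma 3 with this $v$. We have
$$e^{uj}=e^{-uj}+2\sinh(uj)\ge e^{-vj}+2j\sinh u,$$
and $\sinh u\sim\sinh v$. Hence
$$a_mb_n\le(1+o(1))\,\alpha_{m+k,n}\quad\text{for }|n-K|\le J.\tag{9}$$
Also, $\alpha_{m+k,n}$ decreases in $n\ge0$, while $e^{uJ}\ge K^{4-o(1)}$ and $b_n=O(K)$. Hence
$$a_mb_n=O(K^{-2})\,\alpha_{m+k,n}\quad\text{for }1\le n<K-J.\tag{10}$$

<u>Converse, step 4: summing.</u> Let $\theta_1,\dots,\theta_K$ be distinct angles that include the phases of $X$. For each $m\in\mathcal M$, apply Lemma 3 with $\mu_j=\mathbb E[\omega_m(R)\mathbf 1\{\Theta=\theta_j\}]$, and call the excess term $E_m$. By (5),
$$S:=\sum_{m\in\mathcal M}a_m\sum_{n\ge1}b_n|c_{m,n}|^2\ge(1-o(1))\,a+\sum_{m\in\mathcal M}a_mE_m.\tag{11}$$
We bound $S$ from above in three ranges of $n$. Note that $Q_T=O(a)$ by (4) and (8).

*Range $n>K+J$.* Here $|c_{m,n}|\le c_{m,0}\le2$, and the $b_n$ sum to at most $e^{-vJ}/v\le K^{-3}$. The contribution is $o(a)$.

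*Range $1\le n<K-J$.* Use (10) directly for even $n$, and after (7) for odd $n$. Each admissible pair occurs at most three times, and the $b_n$ sum to $O(K^2)$. Since $m\ge K$, the contribution is
$$O(K^{-2})\,Q_T+O(K^2\cdot K^{-3})\,a=o(a).$$

*Range $|n-K|\le J$.* Put $\tilde c_{m,n}=c_{m,n}$ for even $n$, and $\tilde c_{m,n}=t_1c_{m+1,n}$ for odd $n$. Each admissible pair occurs at most once, and $(m,-n)$ contributes as much to $Q_T$ as $(m,n)$. Thus (9) and (4) give
$$\sum a_mb_n|\tilde c_{m,n}|^2\le(1+o(1))\,Q_T/2\le D+o(a).$$
In this range the $b_n$ sum to $O(J+wJ^2)=O(\ln^2K/w)$. Since $wm\ge(1-\eta)K$, estimate (6) gives
$$\sum a_mb_n|c_{m,n}-\tilde c_{m,n}|^2=O(\ln^2K/K)\,a=o(a).$$
By the triangle inequality in $\ell^2$, the contribution is at most $D+o(a)$.

Altogether, $S\le D+o(a)$. Combining this with (11) and (8), we obtain
$$D\ge(1-o(1))\,a+\sum_{m\in\mathcal M}a_mE_m\ge(1-o(1))\Lambda_K.\tag{12}$$
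Together with (1) and part (a), this proves (b).

<u>Rigidity.</u> Under the hypotheses of (c), (8) and (12) force $\sum a_mE_m=o(a)$. Hence $E_m=o(1)$ for some $m\in\mathcal M$. As $v\to w>0$, the first term of $E_m$ shows that $\max_j|K\mu_j-1|\to0$, so all $K$ phases are used. Since $\Phi\ge2\sinh v\tanh^2(v/2)\,F$, the second term gives
$$\sum_{j\ne l}F(\theta_j-\theta_l)=o(K^2).$$
The bound $F(\theta)\ge K^2\big(\frac{\sin(K\theta/2)}{K\theta/2}\big)^2$ yields the stated separation. The bound $F(\theta)\ge(1-\cos K\theta)/2$ yields $|K^{-1}\sum_je^{iK\theta_j}|\to1$. Thus all but $o(K)$ of the numbers $e^{iK\theta_j}$ are within $o(1)$ of a common point of the unit circle, which completes (c). ∎

We now return to finite constellations. Let $W_{L,K}$ be obtained from $X_K$ by replacing $U$ with a variable uniform on $\{(k+\frac12)/L:0\le k<L\}$. This is an equiprobable APSK with $L$ rings and $K$ phases. It satisfies the power constraint by the lemma of [2].

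**Corollary.** *At fixed $\mathrm{snr}$, as $L$ and $K$ tend to infinity at arbitrary rates,*
$$\Delta(W_{L,K})\sim\frac{\rho\ln2}{2L}+\Lambda_K.$$

*Proof.* By Stirling's formula, the unused power is
$$1-\mathbb E|W_{L,K}|^2=1-\ln L+\frac1L\ln\frac{\Gamma(L+\frac12)}{\Gamma(\frac12)}\sim\frac{\ln2}{2L}.$$
The lower bound follows from (1) and (12).

For the upper bound, let $D'$ be the relative entropy of the output of $W_{L,K}$ with respect to the output of $X_K$. Couple the two inputs by rounding $U$ to the midpoint of its interval of length $1/L$. On the first interval, the amplitudes differ by at most $|\ln(2LU)|/\sqrt{\ln2L}$. On $[k/L,(k+1)/L]$ with $k\ge1$, they differ by at most $1/(k\sqrt{\ln(L/k)})$. Joint convexity of relative entropy gives
$$D'\le\mathrm{snr}\;\mathbb E|W_{L,K}-X_K|^2=O\big(1/(L\ln L)\big).$$

Let $f=1+h$ be the output density of $X_K$, and fix $0<t\le1$. We have
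$$f^{1+t}\le1+(1+t)h+\tfrac12t(1+t)h^2+|h|^3.$$
The Donsker–Varadhan inequality and (3) bound the term $D$ for $W_{L,K}$ by
$$\Big(1+\frac1t\Big)D'+\frac1t\ln\int f^{1+t}d\gamma\le o(1/L)+(1+t+o(1))\Lambda_K.$$
Since $t$ is arbitrary, (1) completes the proof. ∎

## III. Concluding remarks

At fixed SNR, the theorem shows that the least number of phases giving a gap of at most $\epsilon$ is
$$\frac{\ln(1/\epsilon)+\frac12\ln\ln(1/\epsilon)}{w}+O(1)\qquad(\epsilon\to0).$$
The proof also gives the bound $\Delta(X_K)\le2\sum_{l\ge1}A_{lK}$, valid for every $K$ and every SNR because $f\ln f\le f(f-1)$. By Lemma 2, sixteen phases lose less than $0.006$ nat at $10$ dB.

The corollary answers the question left in [2]. At fixed SNR, the constellation $W_{n,n}$ has a gap asymptotic to $\rho\ln2/(2n)$, and this leading term comes entirely from unused power. The variant $W_{n/2,2n}$ does better for small $n$, but its gap is asymptotically twice as large. Both designs spend too many points on phases. With at most $M$ points, the choice $K=\lceil(\ln M)/w\rceil$ and $L=\lfloor M/K\rfloor$ gives
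$$\Delta(W_{L,K})\sim\frac{\rho\ln2}{2w}\,\frac{\ln M}{M},$$
whereas both designs of [2] have a gap of order $M^{-1/2}$.

Some restriction on the SNR is necessary in part (b). Every $K$-phase input satisfies
$$I(X;Y)\le H(\Theta)+I(R;Y\mid\Theta)\le\ln K+\tfrac12\ln(1+2\,\mathrm{snr}),$$
so $\Delta_K\ge\ln(1/(sK))$. The gap therefore diverges when $\mathrm{snr}/K^2\to\infty$, while $\Lambda_K$ tends to zero. We do not know whether the factor $\ln^2K$ in (b) can be removed. Nor do we know whether equally spaced phases are exactly optimal for each finite $K$.

## References

[1] S. Shamai and I. Bar-David, "The capacity of average and peak-power-limited quadrature Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[2] H. Méric, "Approaching the Gaussian channel capacity with APSK constellations," arXiv:1503.04752, 2015.

[3] G. E. P. Box and M. E. Muller, "A note on the generation of random normal deviates," *Ann. Math. Statist.*, vol. 29, 1958.

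[4] W. Huleihel, Z. Goldfeld, T. Koch, M. Madiman and M. Médard, "Design of discrete constellations for peak-power-limited complex Gaussian channels," *Proc. IEEE ISIT*, pp. 556–560, 2018.

[5] B. Goebel, R.-J. Essiambre, G. Kramer, P. J. Winzer and N. Hanik, "Calculation of mutual information for partially coherent Gaussian channels with applications to fiber optics," arXiv:1003.6091, 2010.

[6] Y. Shao, M. Qiu, M.-C. Lee, Y.-C. Huang and J. Yuan, "Design of APSK constellations approaching the communication-sensing Pareto boundary for ISAC," arXiv:2605.25047, 2026.

[7] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," *Proc. Allerton Conf.*, pp. 620–628, 2010.

[8] Y. Ma, Y. Wu and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913, 2024.

[9] V. A. Yudin, "The minimum of potential energy of a system of point charges," *Discrete Math. Appl.*, vol. 3, 1993.

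[10] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, 2007.

[11] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*, Amer. Math. Soc., 1994, ch. 5.

[12] K. Itô, "Complex multiple Wiener integral," *Japan. J. Math.*, vol. 22, 1952.

[13] I. Steinwart, D. Hush and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.
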